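# The bias of positive semi-definite covariance estimation from sub-sampled variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the covariance matrix of an $n$-dimensional Gaussian vector from $T$ realizations, each of which reveals about $m$ variables. With complete data, the sample covariance is both unbiased and positive semi-definite (PSD). We determine how much bias positivity costs once a constant fraction of the variables is missing. Over covariance matrices of spectral norm at most one, and for every active sub-sampling scheme, a PSD estimator has worst-case Frobenius bias of order at least $\min\{\sqrt n,\ n^2/(m\sqrt T)\}$, unless its error exceeds this quantity by a factor exponential in $n$, or $T$ is itself exponential. This is the order of the entire minimax error. The bias becomes exponentially small when the smallest eigenvalue exceeds a threshold, which we locate up to constants. We deduce sharp limits for imputation and for averaging PSD estimates over batches.

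## 1. Introduction

We study observations of a Gaussian vector $x\in\mathbb R^n$ in which the variable $x_i$ is kept with probability $p_i$ and discarded otherwise. The probabilities add up to at most a budget $m$, and they may be redesigned as data arrive. For this model, Pavez and Ortega [1] analyzed an unbiased covariance estimator and built an active algorithm that averages its values over batches. They also pointed out that the estimator can have negative eigenvalues.

Many applications require a PSD matrix, for example to simulate from the fitted model or to form a convex regression problem. Many methods also return one automatically. Maximum likelihood estimates, posterior means and sample covariances of imputed data are all PSD. For these methods bias deserves separate attention, because it is the part of the error that survives averaging over batches or sites.

This leads to our question: *how small can the bias of a PSD estimator be, if we may choose the sub-sampling scheme and accept a much larger variance?*

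We show that the bias cannot be made smaller, up to constants, than the total error of the best estimator. Neither active sampling nor a polynomial increase in variance helps. This holds even if only one percent of the variables is missing, whereas with complete data the bias can be zero. A matching upper bound shows that the effect ends when $T$ reaches the order $\kappa^2n^3/m^2$, where $\kappa$ is the condition number.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the bounds, and Section 5 applies them to batch estimation and imputation. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2. Related work

Error bounds for covariance estimation with missing variables were obtained by Lounici [2], Pavez and Ortega [1, 3], and Abdalla [4], among others. Jurczak and Rohde [5] showed that the reweighted sample covariance can be indefinite in high dimension. Datta and Zou [6] and Park, Wang and Lim [7] consider PSD corrections of it. The guarantees in these papers concern the total error, and leave open whether a PSD estimator can have a bias much smaller than that error.

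Unbiasedness is known to conflict with positivity in other problems. LaMotte [8] showed this for quadratic estimators of variance components, and Jacob and Thiery [9] for functions of a mean. The closest result to ours is by Schwemmer et al. [10]. They prove that a quantum state estimator that always returns a valid state is biased, and they find numerically that the bias of two standard estimators can exceed their standard deviation. Their argument shows that the bias is nonzero, and we adapt it in Proposition 1. We are not aware of an earlier result giving the size of the unavoidable bias, as a function of dimension and sample size, over all PSD estimators.

Derumigny and Schmidt-Hieber [11] give lower bounds in which a small variance forces a large bias. Such a trade-off does not explain our bound, since here an unbiased estimator already attains the optimal error rate.

Our proof borrows several tools. The integration by parts is the one behind the van Trees inequality [12]. Chen et al. [13] used a truncated Gaussian matrix prior to bound the error of adaptive quantum tomography. Lemma 1 is a form of Kashin's theorem [14], and splitting a vector into sparse and flat parts is in the spirit of Kahn and Szemerédi [15]. The new ingredient is a quadratic matrix polynomial whose posterior mean is PSD, up to an exponentially small error, under every active scheme (Lemma 5).

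## 3. Problem formulation

### 3.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For $S\subseteq[n]$, we write $x_S$ for a subvector and $\Sigma_S$ for a principal submatrix. For a matrix $U$ with $n$ rows, $U_S$ consists of the rows in $S$. For $0\le\gamma\le1$, let
$$\mathcal C(\gamma)=\{\Sigma:\ \gamma I\preceq\Sigma\preceq I\}.$$

### 3.2 Active sub-sampling

Let $x^{(1)},\dots,x^{(T)}$ be i.i.d. $N(0,\Sigma)$. A *scheme with budget $m$* works as follows. At time $t$ it chooses $p^{(t)}\in[0,1]^n$ with $\sum_ip_i^{(t)}\le m$, as a measurable function of the earlier observations and a random seed. Each index $i$ then enters a set $S_t$ with probability $p_i^{(t)}$, independently of the other indices and of $x^{(t)}$. The scheme observes $S_t$ and $x^{(t)}_{S_t}$.

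This includes the schemes of [1]. Taking $p^{(t)}\in\{0,1\}^n$, it also includes every randomized adaptive rule that reads at most $m$ variables per realization. We call that case a *hard budget*.

The seed and the observations form the *transcript* $\omega$. A *PSD estimator* is a measurable function $G(\omega)\succeq0$. On a class $\mathcal C$ we define
$$\operatorname{bias}(G)=\sup_{\Sigma\in\mathcal C}\|\mathbb E_\Sigma G-\Sigma\|_F,\qquad \operatorname{err}(G)=\sup_{\Sigma\in\mathcal C}\big(\mathbb E_\Sigma\|G-\Sigma\|_F^2\big)^{1/2}.$$

On transcripts for which all $\Sigma_{S_t}$ are nonsingular, the law of $\omega$ has density
$$L_\Sigma(\omega)=\prod_{t=1}^T\varphi\big(x^{(t)}_{S_t};\Sigma_{S_t}\big)\tag{1}$$
with respect to a measure $\mu$ that does not depend on $\Sigma$. Here $\varphi$ is the centered Gaussian density, and $\mu$ absorbs the law of the seed and the selection probabilities.

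### 3.3 Unbiased and PSD estimation

Under uniform sub-sampling, $p_i=p=m/n$, the unbiased estimator of [1, 2] is
$$\widehat\Sigma_{ij}=\frac1{T\xi_{ij}}\sum_{t=1}^T \mathbf 1\{i,j\in S_t\}\,x_i^{(t)}x_j^{(t)},\tag{2}$$
where $\xi_{ii}=p$ and $\xi_{ij}=p^2$ for $i\ne j$. We denote by $\widehat\Sigma_+$ its Frobenius projection onto the PSD cone.

There is also an estimator that is both unbiased and PSD:
$$G_0=\frac1{Tp^n}\sum_{t=1}^T\mathbf 1\{S_t=[n]\}\,x^{(t)}x^{(t)\top}.\tag{3}$$
It is zero unless some realization is observed completely. This feature is unavoidable.

**Proposition 1.** *Let $G$ be PSD and unbiased on $\mathcal C(0)$. Under every nonsingular $\Sigma$, we have $G=0$ almost surely on the event that no $S_t$ equals $[n]$.*

*Proof.* Let $v$ be a unit vector with no zero entry. Under the covariance $I-vv^\top$ we have $\mathbb E\,v^\top Gv=0$, so $Gv=0$ almost surely. All proper principal submatrices of $I-vv^\top$ are nonsingular, so (1) is positive on the event in question. Hence $Gv=0$ holds $\mu$-almost everywhere on that event. Now take $n$ linearly independent choices of $v$. ∎

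Proposition 1 leaves room for a very small bias at a moderate cost in variance. The next section rules this out.

## 4. Estimation bias

Our bounds are expressed through the noise level
$$\varepsilon=\min\Big\{1,\ \frac nm\sqrt{\frac nT}\Big\}.$$
The main result is the following lower bound, proved in Section 6.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le m\le\alpha n$, $1\le T\le e^{cn}$ and $0\le\gamma\le c\varepsilon$. For every scheme with budget $m$, every PSD estimator with finite error on $\mathcal C(\gamma)$ satisfies*
$$\operatorname{bias}(G)+e^{-cn}\operatorname{err}(G)\ \ge\ c\sqrt n\,\varepsilon.\tag{4}$$
*For a hard budget, the condition $T\le e^{cn}$ is not needed.*

The next theorem follows from standard concentration arguments. It shows that both the rate and the range of $\gamma$ in Theorem 1 are sharp.

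**Theorem 2.** *Use uniform sub-sampling with $T\ge n^3/m^2$. On $\mathcal C(0)$,*
$$\operatorname{bias}(\widehat\Sigma_+)\le\operatorname{err}(\widehat\Sigma_+)\le\operatorname{err}(\widehat\Sigma)\le\sqrt{3n}\,\varepsilon .$$
*On $\mathcal C(\gamma)$ with $60\varepsilon\le\gamma\le1$,*
$$\operatorname{bias}(\widehat\Sigma_+)\le\sqrt{3n}\,\varepsilon\,\exp\Big(-\frac{n\gamma^2}{2400\,\varepsilon^2}\Big).$$

For $T<n^3/m^2$, the zero estimator has error $\sqrt n=\sqrt n\,\varepsilon$. Projecting onto the PSD cone never increases the error, so (4) also gives a lower bound on the error of arbitrary estimators. Thus, on $\mathcal C(0)$, two quantities have the same order $\sqrt n\,\varepsilon$:

- the smallest *error* of any estimator under any scheme;
- the smallest *bias* of a PSD estimator under any scheme, even if its error may be $e^{cn/2}$ times the optimal one.

The second term in (4) cannot be removed. The estimator (3) has no bias and has error at most $n\sqrt{3/(Tp^n)}$. When $m/n$ is fixed, the price of a small bias is therefore a factor $e^{\Theta(n)}$ in error.

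The bounds of [1, 2] improve when the effective rank $\operatorname{tr}(\Sigma)/\|\Sigma\|$ is small. Bias and error keep the same order in that case too. In the corollaries, $\alpha,n,m$ and the sample size are as in Theorem 1, possibly with a smaller $c$ and a larger $n_0$.

**Corollary 1.** *Let $2\le r\le n$ and $T\ge n^3/m^2$. On the class $\{\Sigma\succeq0:\|\Sigma\|=1,\ \operatorname{tr}\Sigma\le r\}$, every scheme and every PSD estimator with finite error satisfy*
$$\operatorname{bias}(G)+e^{-cn}\operatorname{err}(G)\ge\frac{c\,rn}{m\sqrt T},\qquad\text{while}\qquad \operatorname{err}(\widehat\Sigma_+)\le\frac{\sqrt3\,rn}{m\sqrt T}.$$

*Proof.* The class contains $1\oplus\frac{r-1}{n-1}\Sigma'$ for every $0\preceq\Sigma'\preceq I_{n-1}$. Simulate the first variable from the seed, rescale the others, and apply Theorem 1 in dimension $n-1$ with $(1+\alpha)/2$ in place of $\alpha$. The upper bound is (12) below. ∎

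## 5. Batch estimation and imputation

### 5.1 Averaging over batches

Suppose that $N$ independent batches, each of $T$ observations, are processed by the same scheme and the same PSD estimator. Sampling may be active within a batch, but no information passes between batches. Let $\bar G$ be the average of the $N$ outputs, and let $\varepsilon$ refer to a single batch.

**Corollary 2.** *Consider the class $\mathcal C(1/\kappa)$ with $\kappa\ge1/c$, and let $N\le e^{cn}$.*

1. *If $T\le c^2\kappa^2n^3/m^2$, then every such procedure has $\operatorname{err}(\bar G)\ge\frac c2\sqrt n\,\varepsilon$.*
2. *If $T\ge3600\,\kappa^2n^3/m^2$, then averaging $\widehat\Sigma_+$ gives $\operatorname{err}(\bar G)\le\sqrt{6n/N}\,\varepsilon$.*

*Proof.* For each $\Sigma$,
$$\mathbb E\|\bar G-\Sigma\|_F^2=\Big(1-\frac1N\Big)\|\mathbb EG-\Sigma\|_F^2+\frac1N\,\mathbb E\|G-\Sigma\|_F^2.$$
Hence $\operatorname{err}(\bar G)\ge\max\{\operatorname{bias}(G),\operatorname{err}(G)/\sqrt N\}$, and Theorem 1 gives part 1. In part 2, Theorem 2 bounds the right side by $3n\varepsilon^2(e^{-3n}+1/N)$. ∎

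Below the critical batch size, even exponentially many batches improve on a single batch by at most a constant factor. Averaging the indefinite estimates (2) reduces the error by $\sqrt N$ at every batch size. This supports the choice in [1] to average the unbiased estimates as they are. Positivity should be imposed after averaging.

### 5.2 Imputation

**Corollary 3.** *Let $\tilde x_1,\dots,\tilde x_L$ be any vectors computed from the transcript, with $\mathbb E_\Sigma\|\tilde x_j\|^4\le n^{10}$ on $\mathcal C(0)$. Then for some $\Sigma\in\mathcal C(0)$,*
$$\Big\|\frac1L\sum_{j=1}^L\mathbb E_\Sigma\,\tilde x_j\tilde x_j^\top-\Sigma\Big\|\ge\frac{c\,\varepsilon}2 .$$

*Proof.* The estimator $G=L^{-1}\sum_j\tilde x_j\tilde x_j^\top$ is PSD and has error at most $n^5+\sqrt n$. Since $\varepsilon\ge e^{-cn/2}$, the second term in (4) is $o(\varepsilon)$. Finally, $\|\cdot\|_F\le\sqrt n\,\|\cdot\|$. ∎

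The moment condition is mild, since complete data have $\mathbb E\|x\|^4\le3n^2$. The corollary covers both single and multiple imputation.

Taking $L=1$, a single synthetic vector whose second moment is within $\tau<c/2$ of $\Sigma$ requires $T\gtrsim n^3/(m^2\tau^2)$, within the range of Theorem 1. By (13) below, that many observations suffice to estimate all of $\Sigma$ to the same accuracy.

## 6. Proof of Theorem 1

We place a prior on covariance matrices near a projection. We then find a test matrix that has negative expected inner product with the covariance, although its posterior mean is essentially PSD. Its expected inner product with a PSD estimator is essentially nonnegative, and the difference must be bias.

Throughout, $n$ is sufficiently large in terms of $\alpha$, and
$$\alpha'=(1+\alpha)/2,\qquad \eta=1/2000 .$$
The positive constants $\nu,\theta,c_1,c_2$ are chosen in this order and depend only on $\alpha$. The letter $C$ denotes absolute constants.

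### 6.1 The prior

**Lemma 1.** *Let $\rho=1-\alpha'$, $d=\lceil\rho n\rceil$ and $k=\lfloor d/2\rfloor$. There are $\nu\in(0,1)$ and an $n\times k$ matrix $U$ with orthonormal columns such that $(I-UU^\top)_S\succeq\nu I$ whenever $|S|\le\alpha'n$.*

*Proof.* Let $\Gamma$ be an $n\times k$ standard Gaussian matrix and let $\tau\in(0,1)$. Fix a unit vector $u$ and a set $J$ of size $d$. Bounding the Gaussian density by its maximum gives
$$\mathbb P\big(\|(\Gamma u)_J\|\le2\tau\sqrt n\big)\le\big(2\tau\sqrt{en/d}\big)^d\le(4\tau/\sqrt\rho)^d .$$
Take a union bound over $J$ and over a $(\tau/3)$-net of the sphere with at most $(7/\tau)^k$ points. The total is at most $2^n(112\tau/\rho)^{d/2}$, which is below $1/2$ for a small $\tau=\tau(\alpha)$. Also $\|\Gamma\|\le3\sqrt n$ with probability above $1/2$.

Some $\Gamma$ therefore satisfies $\|(\Gamma u)_J\|\ge\tau\sqrt n\,\|u\|\ge(\tau/3)\|\Gamma u\|$ for all $u$ and all $|J|\ge d$. Let $U$ be an orthonormal basis of its range, and let $\nu=\tau^2/9$. Taking $J=S^c$ gives $\|U_S\|^2\le1-\nu$, which is the claim. ∎

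Let $X$ be a symmetric $k\times k$ matrix with density proportional to
$$\exp(-k\operatorname{tr}X^2/4)\,\mathbf 1\{\|X\|\le3\}.$$
Without the indicator this is the Gaussian orthogonal ensemble (GOE), with variance $1/k$ off the diagonal and $2/k$ on it. For the GOE, $\mathbb P(\|X\|\ge2+t)\le2e^{-kt^2/4}$ [16]. In particular, the truncation at most doubles the probability of any event.

Put $\beta=c_1\varepsilon$, with $c_1\le1/7$ to be chosen, and let
$$\Sigma=I-UU^\top+\beta\,U(4I+X)U^\top .\tag{5}$$
Then $\Sigma\in\mathcal C(\beta)$, and $\Sigma_S\succeq\nu I$ whenever $|S|\le\alpha'n$. From now on, $\mathbb P$ and $\mathbb E$ refer to the joint law of $X$ and the transcript.

For $J\subseteq[n]$, let $V_J\subseteq\mathbb R^k$ be the span of the rows of $U$ indexed by $J$.

**Lemma 2.** *There is $\theta\in(0,1/4)$ with $\theta n\le\eta k$ such that the following event $\mathcal E_1$ has probability $1-e^{-\Omega(n)}$: we have $\|X\|<5/2$, and for all $|J|\le2\theta n$ and all $s,s'\in V_J$,*
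$$|s^\top Xs'|\le\eta\|s\|\|s'\|,\qquad\|Xs\|^2\ge(1-\eta)\|s\|^2 .$$

*Proof.* It suffices to treat the GOE. For a fixed unit vector $s$, orthogonal invariance gives $s^\top Xs\sim N(0,2/k)$. It also shows that $k\|Xs\|^2$ is distributed as $2g_1^2+g_2^2+\dots+g_k^2$, with independent standard normal $g_i$. So both $|s^\top Xs|$ and $|s^\top(X^2-I)s|$ are at most $\eta/2$, except with probability $4e^{-c_0k}$, where $c_0>0$ is absolute.

The norm of a symmetric form on $V_J$ is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the unit sphere of $V_J$. Over all $J$, these nets can be chosen with at most $(9e/(2\theta))^{2\theta n}$ points in total. For small $\theta$ this is at most $e^{c_0k/2}$, and a union bound finishes the proof. ∎

### 6.2 What an active scheme can learn

Let $M=5n^3/\varepsilon^2=5\max\{m^2T,n^3\}$. Define the event
$$\mathcal E_2=\Big\{\max_t|S_t|\le\alpha'n,\quad\sum_t|S_t|^2\le M\Big\},$$
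which depends only on the transcript.

**Lemma 3.** *We have $\mathbb P(\mathcal E_2^c)\le Te^{-(1-\alpha)^2n/2}+e^{-n}$. For a hard budget, $\mathcal E_2$ always holds.*

*Proof.* Given the past, $|S_t|$ is a sum of independent indicators with mean at most $m$. Hoeffding's inequality gives the first term. The conditional mean of $|S_t|^2$ is at most $m^2+m\le2m^2$. Since $e^z\le1+2z$ on $[0,1]$, we obtain $\mathbb E\exp(\sum_t|S_t|^2/n^2)\le\exp(4m^2T/n^2)$. As $M\ge4m^2T+n^3$, Markov's inequality gives the second term. The last claim is immediate. ∎

A scheme can spend much of its budget on a few variables and learn the corresponding rows of $\Sigma$ very accurately. We separate these variables by defining
$$\ell_i=\sum_{t:\,i\in S_t}|S_t|,\qquad H=\Big\{i:\ \ell_i>\frac M{\theta n}\Big\}.$$
Since $\sum_i\ell_i=\sum_t|S_t|^2$, we have $|H|\le\theta n$ on $\mathcal E_2$.

Let $P$ be the orthogonal projection onto $V_H$, and let $\Pi=I-P$. The range of $\Pi$ is $\{u:(Uu)_H=0\}$. It contains the polytope of *flat* vectors
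$$K_H=\big\{u\in\mathbb R^k:\ (Uu)_H=0,\ \ \|Uu\|_\infty\le(\theta n)^{-1/2}\big\}.$$

By (1) and (5), the normalized score $Y=\frac2k\nabla_X\log L_\Sigma(\omega)$ equals
$$Y=\frac\beta k\sum_{t=1}^T(w_tw_t^\top-Q_t),\qquad w_t=U_{S_t}^\top\Sigma_{S_t}^{-1}x^{(t)}_{S_t},\qquad Q_t=U_{S_t}^\top\Sigma_{S_t}^{-1}U_{S_t}.$$
Let $\mathcal E_3$ be the event that $\|\Pi Yu\|\le\eta$ for all $u\in K_H$ with $\|u\|\le1$.

**Lemma 4.** *If $c_1$ is small enough, then $\mathbb P(\mathcal E_2\setminus\mathcal E_3)\le2e^{-n}$. Moreover, $\mathbb E[\|Y\|^4\mathbf 1_{\mathcal E_2}]\le Cn^6/\nu^4$.*

*Proof.* Condition on $X$. Fix vectors $u,v$ of norm at most one, and put
$$\zeta_t=v^\top(w_tw_t^\top-Q_t)u,\qquad\sigma_t^2=(u^\top Q_tu)(v^\top Q_tv).$$
Given the past and $S_t$, we have $w_t\sim N(0,Q_t)$. Thus $\zeta_t$ is conditionally distributed as $\sigma_t[a(g_1^2-1)-(1-a)(g_2^2-1)]$ for some $a\in[0,1]$. We use the standard bound $\mathbb Ee^{z(g_1^2-1)}\le e^{2z^2}$ for $|z|\le1/4$.

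If $|S_t|\le\alpha'n$, then $\Sigma_{S_t}\succeq\nu I$, so
$$\sigma_t^2\le\nu^{-2}\|(Uu)_{S_t}\|^2\,\|(Uv)_{S_t}\|^2\le\nu^{-2}.\tag{6}$$
Successive conditioning now gives, for $|\lambda|\le\nu/4$,
$$\mathbb E\exp\Big(\sum_t\mathbf 1\{|S_t|\le\alpha'n\}\,(\lambda\zeta_t-2\lambda^2\sigma_t^2)\Big)\le1.\tag{7}$$

Fix a set $H_0\subseteq[n]$, and suppose that $u\in K_{H_0}$ and $(Uv)_{H_0}=0$. On $\mathcal E_2\cap\{H=H_0\}$, inequality (6) yields
$$\sum_t\sigma_t^2\le\frac1{\nu^2\theta n}\sum_{i\notin H}\ell_i\,(Uv)_i^2\le\frac M{(\nu\theta n)^2}=\frac{5n}{(\nu\theta\varepsilon)^2}.$$
Take $\lambda=\pm\nu\theta\varepsilon/4$, so that $2\lambda^2\sum_t\sigma_t^2\le n$ on this event. By (7) and Markov's inequality,
$$\mathbb P\Big(\mathcal E_2,\ H=H_0,\ \Big|\sum_t\zeta_t\Big|>\frac{24n}{\nu\theta\varepsilon}\Big)\le2e^{-5n}.$$

For fixed $H_0$, each of $u$ and $v$ ranges over a compact symmetric convex set. By the volume argument, any such set $A\subseteq\mathbb R^k$ has a subset $\mathcal N$ of at most $5^k$ points with $A\subseteq\mathcal N+\frac12A$. The supremum of a bilinear form is therefore at most four times its largest absolute value on the two nets.

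There are at most $2^n25^k\le e^{4n}$ triples $(H_0,u,v)$ to consider. Outside an event of probability $2e^{-n}$, we thus have on $\mathcal E_2$
$$\|\Pi Yu\|\le4\cdot\frac\beta k\cdot\frac{24n}{\nu\theta\varepsilon}=\frac{96\,c_1n}{\nu\theta k}\qquad\text{for all }u\in K_H,\ \|u\|\le1 .$$
Since $n/k$ is bounded in terms of $\alpha$, this is at most $\eta$ for small $c_1$.

For the moment bound, apply (6) and (7) with coordinate vectors $u,v$ and $\lambda=\pm\nu/(4\sqrt T)$. This gives $\mathbb E[(\sum_t\zeta_t)^4\mathbf 1_{\mathcal E_2}]\le CT^2/\nu^4$. The claim follows from $\|Y\|^4\le k^2\sum_{i,j}Y_{ij}^4$ and $\beta^2T\le n^3$. ∎

### 6.3 The test polynomial

Define
$$F=I-5X+50(X^2-I),\qquad\chi=\min\{1,\,(6-2\|X\|)_+\}.$$
On the support of the prior, $\|F\|\le416$. The cutoff $\chi$ equals one for $\|X\|\le5/2$, vanishes for $\|X\|\ge3$, and is $2$-Lipschitz in Frobenius norm. The quadratic term of $F$ will compensate for what the scheme learns about the variables in $H$.

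Put $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ and
$$\Delta=\mathbf 1_{\mathcal E^c}\,\big(1+\|Y\|\mathbf 1_{\mathcal E_2}\big).$$

**Lemma 5.** *Almost surely, $\mathbb E[\chi F\mid\omega]\succeq-C\,\mathbb E[\Delta\mid\omega]\,I$.*

*Proof.* If $\omega\notin\mathcal E_2$, then $\Delta=1$ and the claim is clear. Fix $\omega\in\mathcal E_2$ and a unit vector $g\in\mathbb R^k$. Write $\mathbb E_\omega$ for the conditional expectation. The objects $H$, $P$ and $\Pi$ are now fixed.

*Step 1: splitting $g$.* Let $u$ be the Euclidean projection of $g$ onto $K_H$, and let $s=g-u$. Since $0\in K_H$, we have $s^\top u\ge0$, so $\|s\|\le1$ and $\|u\|\le1$.

The vector $s$ lies in the normal cone of $K_H$ at $u$. It is therefore a linear combination of the rows of $U$ whose constraints are active. These have $i\in H$ or $|(Uu)_i|=(\theta n)^{-1/2}$. At most $\theta n$ indices are of the second kind, because $\|Uu\|\le1$. Hence
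$$s\in V_J\quad\text{for some }J\supseteq H\text{ with }|J|\le2\theta n .$$

Put $y=2s+u=g+s$ and $z=PXu$. Then $\|y\|\le2$, $\|z\|\le3$ and $z\in V_J$. Using $Pu=0$, we expand
$$\begin{aligned}
1&=\|s\|^2+y^\top u,\\
g^\top Xg&=s^\top Xs+2s^\top z+y^\top\Pi Xu,\\
\|Xg\|^2&=\|Xs\|^2+2s^\top Xz+\|z\|^2+y^\top X\Pi Xu .
\end{aligned}\tag{8}$$

*Step 2: integration by parts.* On $\{\|X\|\le3\}$ the posterior density is smooth, with logarithmic gradient $-\frac k2(X-Y)$. The Lipschitz function $\chi$ vanishes on the boundary. Thus, for any fixed symmetric matrix $D$ and any polynomial $f(X)$,
$$\mathbb E_\omega[\chi f\,\langle X,D\rangle]=\mathbb E_\omega\Big[\frac2k\,\chi\,\partial_Df+f\,\langle R,D\rangle\Big],\qquad R=\chi Y+\frac2k\nabla\chi .$$
We use $D=(vu^\top+uv^\top)/2$, for which $\langle X,D\rangle=v^\top Xu$. The choice $f=1$ and $v=\Pi y$ gives
$$\mathbb E_\omega[\chi\,y^\top\Pi Xu]=\mathbb E_\omega[y^\top\Pi Ru].\tag{9}$$

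Next take $f=y^\top Xv$ with $\|v\|=1$, so that $2\partial_Df=(y^\top v)(v^\top u)+y^\top u$. Sum over an orthonormal basis $v$ of the range of $\Pi$. With $k'=\operatorname{rank}\Pi$, and using $\Pi u=u$, we obtain
$$\mathbb E_\omega[\chi\,y^\top X\Pi Xu]=\mathbb E_\omega\Big[\frac{k'+1}k\,\chi\,y^\top u+y^\top X\Pi Ru\Big].\tag{10}$$

*Step 3: positivity.* By (8), (9) and (10), $\mathbb E_\omega[\chi\,g^\top Fg]=\mathbb E_\omega\Phi$, where
$$\begin{aligned}
\Phi={}&\chi\,\big(1-10s^\top z+50\|z\|^2\big)\\
&+\chi\Big(-5s^\top Xs+50\big(\|Xs\|^2-\|s\|^2\big)+100\,s^\top Xz+50\,\frac{k'+1-k}k\,y^\top u\Big)\\
&-5y^\top\Pi Ru+50\,y^\top X\Pi Ru .
\end{aligned}$$
On $\mathcal E$ we have $\chi=1$ and $R=Y$, and the three lines are bounded as follows.

- The first line is at least $1-10\|z\|+50\|z\|^2\ge1/2$.
- The second line is at least $-(5+50+300+100)\eta$, by Lemma 2 and $|k'+1-k|\le\theta n\le\eta k$.
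- The third line is at least $-(10+300)\eta$, since $\|\Pi Yu\|\le\eta$.

Hence $\Phi\ge1/2-765\eta>0$ on $\mathcal E$. Outside $\mathcal E$, the bounds $\|X\|\le3$ and $\|R\|\le\|Y\|+4/k$ give $|\Phi|\le C(1+\|Y\|)$. So $\Phi\ge-C\Delta$ in both cases, with $C$ independent of $g$. ∎

### 6.4 Completing the proof

Take $c\le\min\{c_1,(1-\alpha)^2/4\}$. Then the matrices (5) belong to $\mathcal C(\gamma)$, and Lemmas 2, 3 and 4 give $\mathbb P(\mathcal E^c)\le e^{-\Omega(n)}$. The condition $T\le e^{cn}$ is used only through Lemma 3, so it is unnecessary for a hard budget. The moment bound of Lemma 4 and the Cauchy–Schwarz inequality then give $\mathbb E\Delta^2\le e^{-\Omega(n)}$.

Let $W=U^\top GU$. This is a PSD function of $\omega$, and $\operatorname{tr}W\le7\beta k+\sqrt k\,\|G-\Sigma\|_F$. Conditioning on $\omega$, and applying Lemma 5 and Cauchy–Schwarz, we find for some $c_2>0$ that
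$$\mathbb E[\chi\langle W,F\rangle]\ \ge\ -C\,\mathbb E[\Delta\operatorname{tr}W]\ \ge\ -e^{-c_2n}\big(7\beta k+\sqrt k\operatorname{err}(G)\big).\tag{11}$$

Now condition on $X$ instead. The matrix $\mathbb E[W\mid X]$ differs from $\beta(4I+X)$ by at most $\operatorname{bias}(G)$ in Frobenius norm. Therefore
$$\mathbb E[\chi\langle W,F\rangle]\le\beta\,\mathbb E[\chi\langle4I+X,F\rangle]+416\sqrt k\operatorname{bias}(G).$$
For the GOE, odd moments vanish and $\mathbb E\operatorname{tr}X^2=k+1$, so
$$\mathbb E_{\rm GOE}\langle4I+X,F\rangle=4k-5(k+1)+200=-k+195 .$$
The cutoff and the truncation change this value by $o(1)$, by Cauchy–Schwarz and the tail bound for $\|X\|$. Thus $\mathbb E[\chi\langle4I+X,F\rangle]\le-k/2$ for large $n$. Comparing with (11) gives
$$416\operatorname{bias}(G)+e^{-c_2n}\operatorname{err}(G)\ \ge\ \beta\sqrt k\,\Big(\frac12-7e^{-c_2n}\Big)\ \ge\ \frac{c_1\varepsilon\sqrt k}4 .$$
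Since $k\ge(1-\alpha)n/5$, inequality (4) follows after decreasing $c$. ∎

## 7. Proof of Theorem 2

For Gaussian variables, $\mathbb Ex_i^2x_j^2\le3\Sigma_{ii}\Sigma_{jj}$. Summing the variances of the entries of (2), and using that the projection is a contraction fixing $\Sigma$, we get
$$\mathbb E\|\widehat\Sigma_+-\Sigma\|_F^2\le\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le\frac{3(\operatorname{tr}\Sigma)^2}{p^2T}.\tag{12}$$
Since $p^2T=n/\varepsilon^2$ and $\operatorname{tr}\Sigma\le n$, this proves the first claim.

For the second claim, fix a unit vector $v$, and let $\delta_i$ be the sampling indicators of one realization. Then $v^\top\widehat\Sigma v$ is the average of $T$ independent copies of
$$Z=p^{-1}\sum_iv_i^2\delta_ix_i^2+p^{-2}x^\top Ax,\qquad A_{ij}=\delta_i\delta_jv_iv_j\mathbf 1\{i\ne j\}.$$
The matrix $A$ has trace zero. It has at most one positive eigenvalue, because it is a matrix of rank at most one minus a PSD diagonal matrix. The absolute values of its eigenvalues therefore sum to at most $2\|A\|_F$. Also $\|A\|_F\le1$ and $\mathbb E\|A\|_F^2\le p^2$.

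Since $\Sigma\preceq I$, every unit vector $a$ satisfies $\mathbb E(a^\top x)^{2q}\le2^qq!$. Diagonalizing $A$ and applying Minkowski's inequality given $\delta$, we obtain for integers $q\ge2$
$$\mathbb E|x^\top Ax|^q\le4^qq!\,\mathbb E\|A\|_F^q\le4^qq!\,p^2 .$$
Jensen's inequality gives $\mathbb E(\sum_iv_i^2\delta_ix_i^2)^q\le2^qq!\,p$. Together these yield
$$\mathbb E|Z|^q\le6^qq!\,p^{2-2q}=\frac{q!}2\,(72p^{-2})(6p^{-2})^{q-2}.$$
Bernstein's inequality under this moment condition [17, Section 2.8] gives
$$\mathbb P\big(|v^\top(\widehat\Sigma-\Sigma)v|>t\big)\le2\exp\Big(-\frac{Tp^2t^2}{2(72+6t)}\Big).$$
Take $t=\tau/2$ and a union bound over a $1/4$-net of the sphere. For $0<\tau\le1$ and $\Sigma\in\mathcal C(0)$,
$$\mathbb P\big(\|\widehat\Sigma-\Sigma\|>\tau\big)\le2\cdot9^n\exp\Big(-\frac{n\tau^2}{600\,\varepsilon^2}\Big).\tag{13}$$
For $\tau=\gamma\ge60\varepsilon$, the right side is at most $\exp(-n\gamma^2/(1200\varepsilon^2))$.

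If $\Sigma\in\mathcal C(\gamma)$, then $\widehat\Sigma_+=\widehat\Sigma$ whenever $\|\widehat\Sigma-\Sigma\|\le\gamma$. In all cases $\|\widehat\Sigma_+-\widehat\Sigma\|_F\le\|\Sigma-\widehat\Sigma\|_F$. Since $\widehat\Sigma$ is unbiased, Cauchy–Schwarz and (12) give
$$\|\mathbb E\widehat\Sigma_+-\Sigma\|_F\le\sqrt{3n}\,\varepsilon\;\mathbb P\big(\|\widehat\Sigma-\Sigma\|>\gamma\big)^{1/2},$$
which proves the second claim. ∎

## 8. Conclusion

When a constant fraction of the variables is missing, positivity forces a bias of the same order as the minimax error under every active scheme, unless the error is exponentially inflated. The effect persists up to a sample size of order $\kappa^2n^3/m^2$, after which a simple projection has exponentially small bias. The same threshold determines when PSD batch estimates can usefully be averaged.

Our constants are not optimized, and they deteriorate as $m/n\to1$. We leave open the rate when $n-m=o(n)$, and whether the error term in (4) can be removed for hard budgets.
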